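\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Xh}{\widehat{\mathcal{X}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\dW}{d_{\mathrm{W}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of the Feasibility Guarantee for Robust Sample Average
Approximations in Nonstationary Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the robust sample average approximation (SAA) that Yan, Parise and
Bitar introduced for chance constrained programs with drifting data. Their main
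theorem bounds the probability that the approximation admits an infeasible
decision in terms of a Poisson binomial distribution function. We prove this
theorem, at full strength, directly from the definitions. The idea is to regard
the distribution function as a polynomial and to evaluate it at Lipschitz weights
attached to the samples. The resulting random variable equals one whenever a given
infeasible decision is accepted, and its mean is exactly the required bound for
that decision. No optimal coupling, estimate of robust violation probabilities, or
comparison of Poisson binomial laws is needed. A short reduction then gives their
two theorems for Lipschitz constraint functions, with a smaller constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{his} note concerns the chance constrained program
\begin{equation}\label{eq:ccp}
\min_{x\in\X}\ f(x)\quad\text{s.t.}\quad \Pr\big(g(x,\bxi)>0\big)\le\epsilon .
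\end{equation}
The decision $x$ ranges over a fixed set $\X\subseteq\R^n$ and has cost $f(x)$.
The random vector $\bxi$ takes values in $\Xi\subseteq\R^d$, the real function
$g(x,\cdot)$ is Borel measurable on $\Xi$ for each $x$, and $\epsilon\in[0,1]$ is
the acceptable risk.

When the law of $\bxi$ is known only through data, the constraint in
\eqref{eq:ccp} is commonly replaced by sampled constraints. The scenario approach
\cite{CC06} imposes all of them, while the sample average approximation (SAA)
\cite{LA08} lets a prescribed fraction fail. Erdo\u{g}an and Iyengar \cite{EI06}
guard against a misspecified sampling law by imposing each constraint on a ball
around its sample. Yan, Parise and Bitar \cite{YPB22} allow both the law and the
radius to change from one sample to the next. Their main result
\cite[Theorem~4]{YPB22} bounds the \emph{probability of infeasibility}, that is,
the probability that their robust SAA accepts some decision that violates the
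chance constraint.

The only proof of that result known to us is the original one. It rests on
\cite[Lemma~3]{YPB22}, which compares the probability of satisfying a robust
constraint with that of satisfying the target constraint. The lemma is proved with
an optimal coupling and Markov's inequality, as in the classical comparison of the
Prokhorov and Wasserstein metrics \cite[Theorem~2]{GS02}. The number of violated
constraints is then identified as a Poisson binomial variable, and its law is
compared with a second Poisson binomial law. Calafiore \cite{Cal} reviews later
uses of the inequality in this lemma and sharpens it for scenario decisions
computed from identically distributed data.

\subsubsection*{Summary of Contributions}
We replace this sequence of steps by the computation of one expectation
(Theorem~\ref{thm:main}). Each sample receives a weight in $[0,1]$ that vanishes
when its robust constraint holds, and the weights are substituted into the
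polynomial that appears in the bound. We also obtain
\cite[Theorems~2 and~5]{YPB22} from the finite case, with the factor
$(LD/\gamma+1)^n$ lowered to $\lceil LD/\gamma\rceil^n$.

The two devices in the main proof are known, and what we add is their combination.
The weights come from the Lipschitz cutoff in the usual proof of the portmanteau
theorem \cite{Bil99}. The same cutoff underlies formulas for worst-case
probabilities over Wasserstein balls \cite{BM19,Cal}. Treating $[0,1]$-valued
random variables as success probabilities is a technique from proofs of
Hoeffding-type inequalities \cite{IK10,PR15}. No theorem from these works is used
below.

\subsubsection*{Organization}
Section~\ref{sec:stat} treats stationary data and shows how Lipschitz constraints
reduce to finite decision sets. Section~\ref{sec:nonstat} treats nonstationary
data. The main theorem is set up and proved in
Sections~\ref{sec:model}--\ref{sec:finite}, which do not depend on
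Section~\ref{sec:stat}. Closing comments are in Section~\ref{sec:concl}.

\subsubsection*{Notation}
Random variables are set in bold. We write $[N]=\{1,\dots,N\}$ and
$(t)_+=\max\{t,0\}$, and $|A|$ for the cardinality of $A$. A norm $\|\cdot\|$ on
$\R^d$ is fixed throughout, and $\dist(\xi,V)=\inf_{u\in V}\|\xi-u\|$. For an
event not known to be measurable, $\Pr$ means outer probability.

\section{Sample Average Approximation with Stationary Data}\label{sec:stat}

Let $\bxi_1,\dots,\bxi_N$ be independent copies of $\bxi$, and let $\X_\epsilon$
be the feasible set of \eqref{eq:ccp}. For a level $\alpha\in[0,1]$ and a margin
$\gamma\ge0$, the SAA feasible set $\Xh_{\alpha,\gamma}$ consists of those
$x\in\X$ for which $g(x,\bxi_i)+\gamma>0$ holds for at most $\alpha N$ indices
$i\in[N]$.

\subsection{Finite $\X$}

Write $\Phi(\,\cdot\,;\epsilon,N)$ for the distribution function of the binomial
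law with parameters $N$ and $\epsilon$. The following bound is due to Luedtke and
Ahmed \cite[Theorem~5]{LA08}, and is stated in this form in
\cite[Theorem~1]{YPB22}.

\begin{thm}\label{thm:LA}
If $\X$ is finite, then
\[
\Pr\big(\Xh_{\alpha,0}\nsubseteq\X_\epsilon\big)\le|\X|\,\Phi(\alpha N;\epsilon,N).
\]
\end{thm}

This is the case of zero drift and zero radii in Theorem~\ref{thm:main}, whose
proof does not use it.

\subsection{Lipschitz Continuous $g$}

For infinite $\X$ we adopt the hypotheses of \cite{LA08,YPB22}.

\begin{ass}\label{ass:lip}
For some $L\in(0,\infty)$, each function $g(\cdot,u)$ with $u\in\Xi$ is
$L$-Lipschitz on $\X$ in the norm $\|\cdot\|_\infty$.
\end{ass}

\begin{ass}\label{ass:diam}
For some $D\in(0,\infty)$, the $\|\cdot\|_\infty$-diameter of $\X$ is at most $D$.
\end{ass}

\begin{thm}\label{thm:statlip}
Under Assumptions~\ref{ass:lip} and~\ref{ass:diam}, for every $\gamma>0$,
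\[
\Pr\big(\Xh_{\alpha,\gamma}\nsubseteq\X_\epsilon\big)
\le\left\lceil\frac{LD}{\gamma}\right\rceil^{n}\Phi(\alpha N;\epsilon,N).
\]
\end{thm}

\begin{proof}
Put $B=\X\setminus\X_\epsilon$. Enclose $\X$ in a cube of side $D$ parallel to the
axes, and cut it into $\lceil LD/\gamma\rceil^n$ cubes of side at most $\gamma/L$.
Form $\Y\subseteq B$ by choosing one point of $B$ from each small cube that meets
$B$. By Assumption~\ref{ass:lip}, for every $x\in B$ there is a $y\in\Y$ with
\begin{equation}\label{eq:net}
g(y,u)\le g(x,u)+\gamma\qquad\text{for all }u\in\Xi .
\end{equation}
Thus, if $\Xh_{\alpha,\gamma}$ meets $B$, then $\Xh_{\alpha,0}$ meets $\Y$. Now
apply Theorem~\ref{thm:LA} with the deterministic set $\Y$ in place of $\X$.
\end{proof}

\begin{rem}[The Covering Factor]
Discretization is used in \cite[Theorem~10]{LA08}, and covering the infeasible set
by its own points is the idea of \cite[Theorem~2]{YPB22}. The latter has the
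factor $(LD/\gamma+1)^n$, which is always strictly larger than ours. For $n=10$
and $LD/\gamma=1$, the values used in \cite[Fig.~1]{YPB22}, the factor drops from
$1024$ to $1$.
\end{rem}

\section{Robust Sample Average Approximation with Nonstationary Data}
\label{sec:nonstat}

We first recall the model and the approximation of \cite{YPB22}, and then prove
the bounds for finite $\X$ and for Lipschitz $g$.

\subsection{Model for the Data}\label{sec:model}

\begin{defn}
For Borel probability measures $\PP,\PP'$ on $\Xi$, the \emph{1-Wasserstein
distance} is
\[
\dW(\PP,\PP')=\inf_{\pi}\int\|\xi-\xi'\|\,\pi(d\xi,d\xi'),
\]
where $\pi$ runs over all \emph{couplings}, that is, probability measures on
$\Xi\times\Xi$ with marginals $\PP$ and $\PP'$.
\end{defn}

The samples $\bxi_1,\bxi_2,\dots$ are now independent with laws
$\PP_1,\PP_2,\dots$ on $\Xi$. A function $\rho\ge0$ with $\rho(0)=0$ limits their
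drift:
\begin{equation}\label{eq:budget}
\dW(\PP_i,\PP_{i+k})\le\rho(k),\qquad i\ge1,\ k\ge0 .
\end{equation}
After $N$ observations, the chance constraint is imposed under the next law, so
the feasible set is
\[
\X_\epsilon^{N+1}=\big\{x\in\X \ \big|\ \Pr\big(g(x,\bxi_{N+1})>0\big)\le\epsilon\big\}.
\]
In \cite{YPB22} the set $\Xi$ is required to be Polish. We do not need this.

\subsection{The Robust Approximation}

Fix radii $r_1,\dots,r_N\ge0$ and put
$U_{r_i}(\xi)=\{u\in\Xi\mid\|u-\xi\|\le r_i\}$. The \emph{$i$-th robust
constraint} on $x$ is
\begin{equation}\label{eq:robust}
g(x,u)\le0\qquad\text{for all }u\in U_{r_i}(\bxi_i).
\end{equation}
For $\alpha\in[0,1]$, the robust SAA feasible set $\Xh^r_\alpha$ consists of those
$x\in\X$ that violate at most $\alpha N$ of these $N$ constraints.

\begin{defn}
The \emph{Poisson binomial distribution function} with parameters
$q_1,\dots,q_N\in[0,1]$ is
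\begin{equation}\label{eq:psi}
\Psi(z;q_1,\dots,q_N)=\sum_{\substack{A\subseteq[N]\\|A|\le z}}\
\prod_{i\in A}q_i\prod_{i\notin A}(1-q_i).
\end{equation}
\end{defn}

\subsection{Finite $\X$}\label{sec:finite}

We can now state and prove the main theorem of \cite{YPB22}. To cover zero radii,
we read $0/0$ as $0$, and $a/0$ as $\infty$ when $a>0$.

\begin{thm}[{\cite[Theorem~4]{YPB22}}]\label{thm:main}
If $\X$ is finite, then
\[
\Pr\big(\Xh^r_\alpha\nsubseteq\X^{N+1}_\epsilon\big)
\le|\X|\,\Psi(\alpha N;p_1,\dots,p_N),
\]
where
\begin{equation}\label{eq:p}
p_i=\left(\epsilon-\frac{\rho(N+1-i)}{r_i}\right)_+,\qquad i\in[N].
\end{equation}
\end{thm}

\begin{proof}
Fix $x\in\X\setminus\X_\epsilon^{N+1}$ and let $V=\{u\in\Xi\mid g(x,u)>0\}$, so
that $\PP_{N+1}(V)>\epsilon$. For $r_i>0$, define $h_i:\Xi\to[0,1]$ by
\[
h_i(\xi)=\big(1-\dist(\xi,V)/r_i\big)_+ .
\]
Then $h_i=1$ on $V$, and $h_i(\xi)\ge h_i(\xi')-\|\xi-\xi'\|/r_i$ by the triangle
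inequality. Integrating against any coupling of $\PP_i$ and $\PP_{N+1}$, and
taking the infimum of the cost, gives
\[
\E[h_i(\bxi_i)]\ge\epsilon-\dW(\PP_i,\PP_{N+1})/r_i .
\]
By \eqref{eq:budget} and $h_i\ge0$, this mean is at least $p_i$. (For $r_i=0$, let
$h_i$ be the indicator of $V$. Its mean is again at least $p_i$, since either
$p_i=0$ or $\PP_i=\PP_{N+1}$.) So there is a constant $c_i\in[0,1]$ for which the
weight $\bw_i=c_ih_i(\bxi_i)$ has mean exactly $p_i$.

If $\bw_i>0$, then $U_{r_i}(\bxi_i)$ meets $V$, so $x$ violates
\eqref{eq:robust}. Hence, when $x\in\Xh^r_\alpha$, at most $\alpha N$ weights are
nonzero. In that case the sets $A$ omitted from the sum
$\Psi(\alpha N;\bw_1,\dots,\bw_N)$ would contribute zero, so the sum equals
$\prod_i(\bw_i+(1-\bw_i))=1$. As $\Psi$ is always nonnegative,
\begin{align}
\Pr\big(x\in\Xh^r_\alpha\big)
&\le\E\big[\Psi(\alpha N;\bw_1,\dots,\bw_N)\big]\nonumber\\
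&=\Psi(\alpha N;p_1,\dots,p_N),\label{eq:mean}
\end{align}
where the equality holds because each term of \eqref{eq:psi} is a product of
independent factors. Summing over $x\in\X\setminus\X_\epsilon^{N+1}$ proves the
theorem.
\end{proof}

\begin{rem}[Comparison with the Original Proof]
The argument in \cite{YPB22} works with the indicators of violation of
\eqref{eq:robust}. Using weights instead removes three of its ingredients.

First, the Wasserstein distance does not directly control the mean of an
indicator. This is why \cite[Lemma~3]{YPB22} is needed there, along with its
optimal couplings, auxiliary sample, and case distinction on the transport
distance. The mean of a Lipschitz weight is controlled by the definition of $\dW$.
In particular, we do not use the Kantorovich--Rubinstein duality theorem.

Second, the weights can be scaled to have mean exactly $p_i$. The monotonicity of
$\Psi$ in its parameters, used without proof in \cite{YPB22}, is then not needed.

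Third, we never identify the law of the number of violated constraints. We
therefore need not know that the events \eqref{eq:robust}, which in general
involve uncountably many $u$, are measurable.
\end{rem}

\begin{rem}[Dependent Samples]
Independence is used only in \eqref{eq:mean}. Suppose instead that, for each
$i\in[N]$, the conditional law of $\bxi_i$ given $\bxi_1,\dots,\bxi_{i-1}$ is
almost surely within $\dW$-distance $\rho(N+1-i)$ of the fixed law $\PP_{N+1}$.
Then the conditional mean $\mathbf{m}_i$ of $h_i(\bxi_i)$ is at least $p_i$.
Replacing $c_i$ by $p_i/\mathbf{m}_i$ gives weights with conditional mean $p_i$.
Integrating out the factors of each term of \eqref{eq:psi} in the order
$i=N,\dots,1$ yields \eqref{eq:mean} again, so the theorem still holds. This
parallels the known sequential criterion for domination of product measures; see,
e.g., \cite{LSS97}.
\end{rem}

\subsection{Lipschitz Continuous $g$}

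Define $\Xh^r_{\alpha,\gamma}$ in the same way as $\Xh^r_\alpha$, with $g+\gamma$
in place of $g$ in \eqref{eq:robust}. The next result implies
\cite[Theorem~5]{YPB22}, whose proof is omitted there.

\begin{thm}\label{thm:lip}
Under Assumptions~\ref{ass:lip} and~\ref{ass:diam}, for every $\gamma>0$,
\[
\Pr\big(\Xh^r_{\alpha,\gamma}\nsubseteq\X^{N+1}_\epsilon\big)
\le\left\lceil\frac{LD}{\gamma}\right\rceil^{n}\Psi(\alpha N;p_1,\dots,p_N),
\]
with $p_1,\dots,p_N$ given by \eqref{eq:p}.
\end{thm}

\begin{proof}
Construct $\Y$ as in the proof of Theorem~\ref{thm:statlip}, now for
$B=\X\setminus\X^{N+1}_\epsilon$. Suppose that
$x\in B\cap\Xh^r_{\alpha,\gamma}$, and take $y\in\Y$ satisfying \eqref{eq:net}.
Whenever $y$ violates a robust constraint, $x$ violates its tightened version, so
$y\in\Xh^r_\alpha$. The bound follows from Theorem~\ref{thm:main} with $\Y$ in
place of $\X$.
\end{proof}

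\section{Conclusion}\label{sec:concl}

The feasibility guarantee of Yan, Parise and Bitar follows from evaluating the
Poisson binomial polynomial at Lipschitz weights and taking its mean. The argument
needs no auxiliary lemma, and it extends to dependent samples whose conditional
laws stay close to the target. For Lipschitz constraint functions, one infeasible
point from each cell of a grid reduces both the stationary and the nonstationary
problem to the finite case.

\end{document}
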